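# When Is the Communication Graph of a Mobile Network a Markov Chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of mobile networks often assume that the communication graph evolves as a Markov chain, and random walkers on a sphere have been offered as a case where this holds. We examine that case for $n$ independent stationary walkers with a fixed isotropic step law whose density is positive, Lipschitz and non-constant. With Gaussian steps, the graph sequence is not a Markov chain of any order. Whether it is close to one depends on the mean degree $\lambda$. If the communication range tends to zero and $\lambda/\log n\to\infty$, then over any fixed horizon it is within total variation distance $o(1)$ of a first-order chain. If $\lambda\to\infty$ and $\log n-j\lambda\to\infty$ for a fixed $j$, then over $j+2$ instants it is at distance $1-o(1)$ from every chain of order $j$. For diverging degrees and vanishing range, first-order Markov behavior therefore sets in at the connectivity scale $\log n$. The main step is to show that, under the first set of conditions, one unweighted snapshot determines the positions up to an isometry, with *total* squared error $o(1)$ in probability.

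**Keywords:** mobile ad-hoc network, Markovian switching, random geometric graph, lumpability, localization

## 1. Introduction

The links of a robotic or sensor network appear and disappear as its nodes move. A convenient way to analyze a distributed algorithm on such a network is to treat the graph itself as the state of a Markov chain. Liao, Chenji, Barooah, Stoleru and Kalmár-Nagy [1] use this approach to study how nodes can detect separation from a base station. They support the assumption with an example: nodes take independent random steps on the unit sphere and communicate within a fixed range. They assert that earlier graphs then add nothing to the prediction of the next one.

The positions in this example form a Markov chain. The graph is only a function of the positions, and such functions are seldom Markov [3]. An isolated node shows the difficulty: the current graph says little about where it is, while the previous graph may locate it well. On the other hand, a rich enough graph might reveal so much about the positions that the past becomes useless. We ask at what density this happens.

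We know of no earlier answer. Liao and Barooah [2] repeat the assertion for random walk mobility, and test a waypoint model using empirical conditional entropies. Probabilistic studies of mobile geometric graphs, such as [4], work with the positions directly.

We show that the transition occurs at mean degree of order $\log n$, the scale at which a geometric graph becomes connected [5]. The step law is fixed throughout, and the range tends to zero. At degrees much larger than $\log n$, the Markov model is asymptotically correct over bounded horizons. At diverging degrees below $\log n$ by a diverging amount, it is asymptotically singular to the truth. This is the regime in which isolated nodes, the simplest separations, occur.

For the positive result we locate the nodes from one graph with root mean square error $o(n^{-1/2})$, which is less than the spacing between them. Dani, Díaz, Hayes and Moore [6] reconstruct planar and spherical geometric graphs with a maximum error that reaches $O(\sqrt{\log n/n})$, in our units, at degrees above $n^{3/4}$. Huang, Jiradilok and Mossel [7] pass the spacing scale in higher dimensions, in a different edge model. Armstrong and Venkatraman [8] prove an error of order $\sqrt{\log n/n}$ for Laplacian eigenvectors of planar Poisson clouds. These rates are not sufficient here.

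Our estimator uses a grounded electrical network like the one in [1], with conductances that cancel sampling fluctuations. The weights refine the density normalization of Coifman and Lafon [9]. From stochastic homogenization we borrow the use of variance inequalities [10] and the absorption of higher moments [11].

Section 2 gives the model and the estimator. Section 3 states and proves the results, and Section 4 records what remains open.

## 2. The Mobility Model and the Position Estimator

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbf S^2$, and let $d$ be geodesic distance. The positions $X_1(t),\dots,X_n(t)$, $t=0,1,\dots$, are independent Markov chains started from $\sigma$. Their transition density with respect to $\sigma$ is $\kappa(x\cdot y)$, where $\kappa$ is **positive, Lipschitz, non-constant and independent of $n$**.

The example of [1] with isotropic Gaussian noise is of this kind. There, a node adds a Gaussian vector to its position and projects back to the sphere, and $\kappa$ is a power series with positive coefficients. We call these *Gaussian steps*.

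In the graph $G(t)$, two nodes are adjacent, written $i\sim j$, if their distance is at most the range $r=r_n$. Put
$$p=\tfrac12(1-\cos r),\qquad \lambda=np .$$
Thus $p$ is the measure of a cap of radius $r$, and $\lambda$ is asymptotically the mean degree.

The estimator takes one graph, the range $r$, and an integer $N\ge1$. Define polynomials $g,h,q$ by
$$g(\xi)=(1-\xi^2)^N,\qquad h(\xi)=(1-\xi)g(\xi),\qquad 1-\xi q(\xi)=(1-\xi)h(\xi).$$
Then $q=\sum_jq_j\xi^j$ has degree $2N+1$, and
$$q(1)=1,\qquad \sum_jq_j(1+\xi+\dots+\xi^j)=h(\xi).\tag{1}$$

**PHASE I (Weights).** Let $K$ be the adjacency matrix plus the identity, divided by $\lambda$. Let $w$ be the vector $q(K)\mathbf 1$, with each entry clipped to $[1/2,2]$. Form the weighted Laplacian
$$(Lf)_i=\frac1{p\lambda}\sum_{j\sim i}w_j(f_i-f_j).$$

**PHASE II (Embedding).** Take $w$-orthonormal eigenvectors for the second, third and fourth smallest eigenvalues of $L$. Let $Y_i\in\mathbb R^3$ collect their entries at node $i$. Choose a symmetric matrix $\Sigma$ minimizing $\sum_i(Y_i^T\Sigma Y_i-1)^2$, and output
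$$\hat X_i=\Sigma^{1/2}Y_i/|\Sigma^{1/2}Y_i|.$$
If this is undefined, output any fixed configuration.

## 3. Explanation and Theoretical Results

Write $P_\ell$ for the Legendre polynomials. One step of the walk multiplies spherical harmonics of degree $\ell$ by
$$\kappa_\ell=\int\kappa(x\cdot y)P_\ell(x\cdot y)\,d\sigma(y).$$
We first dispose of the exact Markov property.

**Proposition 1.** *For Gaussian steps, $n\ge2$ and $0<r<\pi$, the sequence $G(t)$ is not a Markov chain of any finite order.*

*Proof.* Expand $1\{d(x,y)\le r\}=\sum_\ell(2\ell+1)b_\ell P_\ell(x\cdot y)$. Infinitely many $b_\ell$ are nonzero. The probability that $1\sim2$ at both times $0$ and $t$ equals $\sum_\ell(2\ell+1)b_\ell^2\kappa_\ell^{2t}$.

Since $\kappa$ has positive power series coefficients, all $\kappa_\ell$ are positive, and they tend to zero. These probabilities are therefore the moments of a positive measure with infinite support, so they satisfy no linear recurrence with constant coefficients. For a stationary chain of finite order on finitely many states they would satisfy one, by the Cayley–Hamilton theorem. ∎

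The main result concerns approximation. Let $\mathbb G$ be the set of graphs that have positive probability.

**Theorem 1.** *Let $\kappa$ be as in Section 2, and let $r\to0$ as $n\to\infty$.*

*(a) Suppose $\lambda/\log n\to\infty$. There are homogeneous first-order Markov chains on $\mathbb G$, with entry-wise positive transition matrices, and numbers $\epsilon_n\to0$ with the following property. For every $T$, the law of $(G(0),\dots,G(T))$ is within total variation distance $T\epsilon_n$ of the corresponding law of the chain.*

*(b) Fix $j\ge1$, and suppose $\lambda\to\infty$ and $\log n-j\lambda\to\infty$. Then the total variation distance from the law of $(G(0),\dots,G(j+1))$ to the set of all Markov chains of order $j$, homogeneous or not, tends to $1$.*

In particular, no fixed order is adequate when $1\ll\lambda\ll\log n$. Part (b) comes from nodes that stay isolated for $j$ steps. Part (a) comes from the next theorem, because the law of the next positions barely changes under a perturbation whose squared sizes sum to $o(1)$.

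**Theorem 2.** *Let $X_1,\dots,X_n$ be independent and uniform on $\mathbf S^2$. Suppose $r\to0$ and $\lambda/\log n\to\infty$. If $N=N_n\to\infty$ slowly enough, then*
$$\min_{O\in O(3)}\ \sum_{i=1}^n|\hat X_i-OX_i|^2\longrightarrow0\quad\text{in probability.}$$

The proof measures how the potentials in the electrical network respond to the removal of one node. The weights make the leading part of this response compactly supported, and small when $N$ is large. The remaining, long-range part contributes $O((\lambda^{-1}+r^2)\log(1/r))$ to the total squared error.

**Remark 1.** Theorem 1 concerns the law of the whole graph sequence. Part (b) does not say that every individual prediction of a Markov model is inaccurate. Nor does it affect the theorems of [1], which take the Markov property as a hypothesis.

### 3.1. Proof of Theorem 2

We begin with notation. The integer $N$ is fixed until the last step, constants $C$ may depend on it, and $n$ is large. Put $\Lambda=\log(1/r)\le\log n$. Define
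$$k(x,y)=p^{-1}1\{d(x,y)\le r\},\qquad Af(x)=\int k(x,y)f(y)\,d\sigma(y),$$
$$\nu=\frac1n\sum_i\delta_{X_i},\qquad m=\frac1n\sum_iw_i\delta_{X_i}.$$
Functions may take values in a real Hilbert space. We write $\|\cdot\|_m$ and $\|\cdot\|_\sigma$ for spatial $L^2$ norms, and $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms of random variables.

Extend $L$ to functions on the whole sphere by
$$Lf(x)=p^{-1}\int k(x,y)\bigl(f(x)-f(y)\bigr)\,dm(y),\qquad R=(1+L)^{-1}.$$
At the nodes, $R$ gives the potentials in a network with conductance $w_iw_j/(p\lambda)$ on each edge and $w_i$ from node $i$ to ground. By the maximum principle, $\sup|Rf|\le\sup|f|$. Set
$$\mathcal E(f)=\frac1{2p}\iint k(x,y)|f(x)-f(y)|^2\,dm\,dm,\qquad \mathcal B(f,f')=\int f\,(1+L)f'\,dm .$$
The form $\mathcal B$ is symmetric, and $\mathcal B(f):=\mathcal B(f,f)=\|f\|_m^2+\mathcal E(f)$. If one argument is scalar and the other is a vector, its value is a vector.

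Let $\rho(x)=\int k(x,y)\,dm(y)$, and let $\bar f(x)=\rho(x)^{-1}\int k(x,y)f(y)\,dm(y)$ be the cap average of $f$. Then
$$f=R\Phi\quad\Longrightarrow\quad f-\bar f=\frac p{\rho+p}(\Phi-\bar f).\tag{2}$$

Put $D=2N+2$, and let $B_x$ be the cap of radius $Dr$ about $x$. Let $\operatorname{osc}_xf$ be the diameter of $f(B_x)$, and let $\operatorname{osc}^*_xf$ be the same quantity for radius $2Dr$. Let $\mathcal E_x(f)$ be the part of $\mathcal E(f)$ coming from pairs within $2Dr$ of $x$.

A superscript $S$ means that the nodes in $S$ have been deleted and everything recomputed, with the normalizations $n$ and $\lambda$ unchanged. Always $|S|\le4$.

**Regular configurations.** Let $\eta=(\log n/\lambda)^{1/8}$. Partition the sphere into cells of diameter at most $\eta r$ and measure at least $c\eta^2p$. Call the configuration *regular* if $|\nu(Q)/\sigma(Q)-1|\le\eta$ for each cell $Q$. By Chernoff's bound this fails with probability $n^{-\omega(1)}$, even given the positions of three nodes.

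On a regular configuration, before or after deletions, $K\mathbf 1=1+O(\eta)$. Hence $w_i=1+O(\eta)$, clipping is inactive, $m(Q)=(1+O(\eta))\sigma(Q)$, and $\rho=1+O(\eta)$. Also
$$\int\mathcal E_x(f)\,d(\sigma+m)(x)\le Cp\,\mathcal E(f).\tag{3}$$

The quantities whose moments we estimate are always bounded by fixed powers of $n$. Irregular configurations therefore contribute $n^{-\omega(1)}$, which we omit. All pathwise estimates below refer to regular configurations.

**Proposition 2.** *Let $F$ be a bounded Hilbert-valued function of independent variables. Let $F_z$ not depend on the $z$-th variable, and put $V=\sum_z|F-F_z|^2$. Then*
$$\|F-\mathrm EF\|_2^2\le \mathrm EV,\qquad \|F-\mathrm EF\|_4^2\le9\|V\|_2 .$$

*Proof.* The first bound is the Efron–Stein inequality [12], applied coordinatewise. For the second, assume $\mathrm EF=0$ and apply the first to $|F|^2$. This gives
$$\mathrm E|F|^4\le(\mathrm EV)^2+8\,\mathrm E|F|^2V+2\,\mathrm EV^2\le3\|V\|_2^2+8\|F\|_4^2\|V\|_2,$$
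which implies the claim. ∎

**Lemma 1.** *The following hold.*

*(i) $p^{-1}\int_{B_x}|f-\bar f(x)|^2dm+(\operatorname{osc}_x\bar f)^2\le C\mathcal E_x(f)$.*

*(ii) $\|\bar f\|_\sigma+\|\bar f\|_m\le C\|f\|_m$, and $\|f\|_m^2\le C\|\bar f\|_\sigma^2+Cp\,\mathcal E(f)$.*

*(iii) $|\bar f(x)|^2\le C\Lambda\mathcal B(f)$.*

*(iv) The second and fifth smallest eigenvalues of $L$ on $L^2(m)$ are at least $1-o(1)$ and $3-o(1)$, respectively.*

*Proof.* Two caps of radius $r/4$ with centers within $r/2$ each have $m$-mass of order $p$, and any two nodes in their union are adjacent. Chaining boundedly many such caps gives
$$p^{-2}\iint|f(y)-f(y')|^2\,dm\,dm\le C\mathcal E_x(f),$$
where both points range over the cap of radius $(D+1)r$ about $x$. This implies (i). The first part of (ii) is Jensen's inequality. The second follows by integrating (i) in $x$ and using (3).

For (iii) and (iv) we use a transport comparison, as in [13]. Divide each cell among its nodes in proportion to their weights. Let $\tilde f$ take the value $f(X_i)$ on the part assigned to $i$. Let $A'$ and $p'$ correspond to the range $(1-2\eta)r$. Then
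$$\|\tilde f\|_\sigma^2=(1+o(1))\|f\|_m^2,\qquad \langle\tilde f,(1-A')\tilde f\rangle_\sigma/p'\le(1+o(1))\mathcal E(f).$$

On harmonics of degree $\ell$, the operator $A'$ acts by $a_\ell$, the mean of $P_\ell(\cos\vartheta)$ over a cap. Put $\mu_\ell=(1-a_\ell)/p'$. The standard bound $1-P_\ell(\cos\vartheta)\ge c\min(1,\ell^2\vartheta^2)$, valid for $\vartheta\le\pi/2$ (see [14]), gives $\mu_\ell\ge c\min(\ell^2,1/p)$. For fixed $\ell$, Taylor expansion gives $\mu_\ell\to\ell(\ell+1)/2$. The min–max principle now proves (iv).

Since $\sum_\ell(2\ell+1)a_\ell^2=1/p'$, Cauchy–Schwarz gives
$$|A'\tilde f(x)|^2\le C\mathcal B(f)\sum_\ell\frac{(2\ell+1)a_\ell^2}{1+\mu_\ell}\le C\Lambda\mathcal B(f).$$
By (i), $|A'\tilde f(x)-\bar f(x)|^2\le C\mathcal E_x(f)$. This proves (iii). ∎

The next lemma bounds the response to a localized current source.

**Lemma 2.** *Let $s$ vanish outside $B_y$, and let $v=p^{-1}Rs$. Put $a=\sup|s|$, $b=|\int v\,dm|$ and $\alpha=a+b\sqrt\Lambda$. For every scalar function $\psi$,*
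$$|\mathcal B(\psi,v)|\le Ca\,\mathcal E_y(\psi)^{1/2}+b|\bar\psi(y)|.\tag{4}$$
*Moreover,*
$$|v-\bar v|\le C\alpha\bigl(1_{B_y}+p\sqrt\Lambda\bigr),\tag{5}$$
$$\sup_x(\operatorname{osc}_xv)^2+p^{-1}\int(\operatorname{osc}_xv)^2\,d\sigma(x)\le C\alpha^2.\tag{6}$$

*Proof.* We have $\mathcal B(\psi,v)=p^{-1}\int\psi s\,dm$ and $\int v\,dm=p^{-1}\int s\,dm$. Subtract $\bar\psi(y)$ from $\psi$ and use Lemma 1(i) to obtain (4).

The same calculation with $v$ in place of $\psi$, together with Lemma 1(iii), gives $\mathcal B(v)\le C\alpha^2$. Now (5) follows from (2) and Lemma 1(iii). Finally, (6) follows from (5), Lemma 1(i) and (3). ∎

**Two potentials.** We apply $R$ to two functions $\Phi$, each of constant norm $|\Phi|$:

- $u=R\,\mathrm{id}$, where $\mathrm{id}(x)=x\in\mathbb R^3$ and $|\Phi|=1$;
- $\Gamma=R\mathbf k$, where $\mathbf k(x)=k(x,\cdot)\in L^2(\sigma)$ and $|\Phi|=p^{-1/2}$.

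Write $U$ for either one. The law of $U$ is equivariant under rotations. In particular, $\mathrm Eu(x)=\theta x$ for a constant $\theta$ with $|\theta|\le1$.

The function $\Gamma$ is a smoothed Green's function. For scalar $f$,
$$\mathcal B(f,\Gamma)=\rho\bar f\quad\text{in }L^2(\sigma).\tag{7}$$
Let $\gamma_x=Rk(x,\cdot)$. Then $\mathcal B(\gamma_x)=\rho(x)\bar\gamma_x(x)$, so Lemma 1(iii) gives $\mathcal B(\gamma_x)\le C\Lambda$. Also $\mathcal B(\Gamma)=\int\mathcal B(\gamma_x)\,d\sigma(x)$ and $\rho(x)\bar\Gamma(x)=\mathcal B(\gamma_x,\Gamma)=\rho\bar\gamma_x$. By (2), $|U-\bar U|\le Cp|\Phi|$. Together with Lemma 1(ii), these facts give
$$\mathcal B(u)\le C,\qquad \mathcal B(\Gamma)\le C\Lambda,\qquad \sup|\Gamma|\le C\sqrt\Lambda.\tag{8}$$

**Deleting one node.** Let $\delta=m-m^z$. Deleting $z$ changes each other weight by $O(1/\lambda)$, and only within $2N+1$ hops. Thus $\delta$ is supported within $(D-1)r$ of $X_z$ and has total variation at most $C/n$.

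Subtracting the equations for $U$ and $U^z$ shows that $v_z=U-U^z$ equals $p^{-1}Rs$, where
$$s(x)=\int k(x,y)\bigl(U^z(y)-U^z(x)\bigr)\,d\delta(y),\qquad \int v_z\,dm=\int(\Phi-U^z)\,d\delta.\tag{9}$$
Lemma 2 therefore applies, with center $X_z$ and
$$a\le C\lambda^{-1}\operatorname{osc}_{X_z}U^z,\qquad b\le C|\Phi|/n.\tag{10}$$
By (6), $\operatorname{osc}_{X_z}U^z\le\operatorname{osc}_{X_z}U+C\alpha$. Since $\lambda\to\infty$, it follows that
$$\alpha\le C\alpha_z,\qquad \alpha_z:=\lambda^{-1}\bigl(\operatorname{osc}_{X_z}U+p\sqrt\Lambda\,|\Phi|\bigr).$$

**Lemma 3.** *Let $S'\subseteq S$ with $|S|\le3$. Conditionally on the positions of the nodes in $S$, and uniformly in $x$ and $y\in B_x$,*
$$\|\operatorname{osc}_x\Gamma^{S'}\|_4\le Cr\sqrt\Lambda,\qquad \|\operatorname{osc}_xu^{S'}\|_4\le Cr,$$
$$\|u^{S'}(x)-u^{S'}(y)-\theta(x-y)\|_4\le Cr\lambda^{-1/2}.$$

*Proof.* First take $S=\emptyset$. Put $\Omega_U=\|\operatorname{osc}_xU\|_4$. This is finite and independent of $x$. Covering by overlapping caps gives $\|\operatorname{osc}^*_xU\|_4\le C\Omega_U$. For $y\in B_x$, write $\Delta f=f(x)-f(y)$.

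*Step 1: fluctuations of $\Delta U$.* Let $\psi=\gamma_x/\rho(x)-\gamma_y/\rho(y)$, so that $\mathcal B(\psi,f)=\Delta\bar f$. Taking $f=\psi$ and using Lemma 1(i) gives $\mathcal B(\psi)\le C$. Taking $f=\Gamma$ and using (7) and Lemma 1(ii) gives
$$\|\bar\psi\|_m\le C(\operatorname{osc}_x\Gamma+\sqrt p).$$

By (4), (5) and (10),
$$|\Delta v_z|\le C\alpha_z\Bigl(\mathcal E_{X_z}(\psi)^{1/2}+1\{d(x,X_z)\le2Dr\}+p\sqrt\Lambda\Bigr)+\beta_z,$$
where $\beta_z=C|\Phi|\,|\bar\psi(X_z)|/n$. Define $\tau_z=(|\Delta v_z|-\beta_z)_+/\alpha_z$. By (3),
$$\sum_z\tau_z^2\le C\lambda,\qquad \sum_z\beta_z^2\le C|\Phi|^2n^{-1}(\operatorname{osc}_x\Gamma+\sqrt p)^2 .$$

By (6), the average of $\tau_z^2$ over all pairs $(x,y)$ at the given distance is at most $Cp$. Cauchy–Schwarz then bounds the average of $(\sum_z\alpha_z^2\tau_z^2)^2$ by $C\lambda p\sum_z\alpha_z^4$. Regularity also gives
$$n^{-1}\sum_z(\operatorname{osc}_{X_z}U)^4\le C\int(\operatorname{osc}^*_xU)^4\,d\sigma(x).$$
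The law of $\sum_z|\Delta v_z|^2$ is the same for all these pairs. Proposition 2 therefore yields
$$\|\Delta U-\mathrm E\Delta U\|_4\le C\lambda^{-1/2}\bigl(\Omega_U+p\sqrt\Lambda|\Phi|\bigr)+C|\Phi|n^{-1/2}\bigl(\Omega_\Gamma+\sqrt p\bigr).\tag{11}$$

*Step 2: the mean.* By rotation invariance, Lemma 1(i) and (3),
$$|\mathrm E\Delta U|\le \mathrm E\int\operatorname{osc}_xU\,d\sigma(x)\le C\bigl(p\,\mathrm E\mathcal B(U)\bigr)^{1/2}+Cp|\Phi|.$$
By (8), this is at most $Cr\sqrt\Lambda$ for $\Gamma$ and at most $Cr$ for $u$.

*Step 3: absorption.* If $y,y'\in B_x$ are within $\varepsilon r$, the probability measures defining the two cap averages differ in total variation by $O(\varepsilon+\eta)$. Hence
$$|U(y)-U(y')|\le C(\varepsilon+\eta)\operatorname{osc}^*_xU+Cp|\Phi|.$$
Take an $\varepsilon r$-net of $B_x$, with $\varepsilon$ a small constant, and absorb the first term in $L^4$. This gives
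$$\Omega_U\le C\sup_{y\in B_x}\|\Delta U\|_4+Cp|\Phi|.$$

For $U=\Gamma$, the three steps give $\Omega_\Gamma\le Cr\sqrt\Lambda+C\lambda^{-1/2}\Omega_\Gamma$. Hence $\Omega_\Gamma\le Cr\sqrt\Lambda$.

For $U=u$, the last term of (11) is then at most $Cr\lambda^{-1/2}\sqrt{p\Lambda}$. We obtain $\Omega_u\le Cr$ in the same way, and (11) gives the third assertion.

*Step 4: conditioning.* The same proof applies to $U^S$, which is independent of the positions in $S$, with a constant $\theta_S$ in place of $\theta$. Restore the deleted nodes one at a time, using (6) and (10):
$$\sup_x\operatorname{osc}_x(U^{S'}-U^S)\le C\lambda^{-1}\Bigl(\max_{i\in S}\operatorname{osc}_{X_i}U^S+p\sqrt\Lambda|\Phi|\Bigr).$$
The conditional $L^4$ norm of the right side is $O(r\sqrt\Lambda/\lambda)$ for $\Gamma$ and $O(r/\lambda)$ for $u$. Taking $S'=\emptyset$, $d(x,y)=r$ and expectations also gives $|\theta_S-\theta|\le C/\lambda$. The lemma follows. ∎

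The next lemma explains the choice of weights.

**Lemma 4.** *Condition on $X_z$ and on at most one other position. Let $x\in B_{X_z}$ and a bounded function $f$ be determined by these positions. Then*
$$\Bigl\|n\int f\,d\delta-h(A)f(X_z)\Bigr\|_4+\Bigl\|\int k(x,y)f(y)\,d(m-\sigma)(y)\Bigr\|_4\le C\lambda^{-1/2}\sup|f|.$$

*Proof.* Assume $|f|\le1$. Consider a function $F$ of a bounded number $j$ of points, with $|F|\le Cp^{-j}$, supported where all the points are within $Cr$ of $X_z$. We claim that
$$\Bigl\|\int F\,d\nu^{\otimes j}-\int F\,d\sigma^{\otimes j}\Bigr\|_4\le C\lambda^{-1/2}.\tag{12}$$
Tuples with a repeated or conditioned node contribute $O(1/\lambda)$. The sum over the other tuples has mean $\int F\,d\sigma^{\otimes j}+O(1/n)$. Only $O(\lambda)$ nodes affect it, each by $O(1/\lambda)$. Proposition 2 proves (12).

Now expand $m$ as a sum over walks:
$$\int f\,dm=\sum_jq_j\int f(y_0)k(y_0,y_1)\cdots k(y_{j-1},y_j)\,d\nu^{\otimes(j+1)}.$$
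Applying this to $k(x,\cdot)f$ and using (12) and $q(1)=1$ bounds the second term of the lemma.

For the first term, $\int f\,d\delta$ consists of the walks that visit $z$. Those that visit it more than once contribute $O(1/(n\lambda))$. Split the remaining walks at the visit and apply (12). Up to $O(\lambda^{-1/2})$ in $L^4$, the quantity $n\int f\,d\delta$ equals
$$\sum_jq_j\sum_{a=0}^jA^af(X_z)=h(A)f(X_z),$$
by (1). ∎

**Lemma 5.** *Let $\theta'$ be the constant, supplied by symmetry, for which $\mathrm E[u(X_i)\mid X_i]=\theta'X_i$. Put*
$$Z=\sum_i|u(X_i)-\theta'X_i|^2 .$$
*Then $\limsup_n\mathrm EZ\le2\varepsilon_N$, where $\varepsilon_N$ depends only on $N$ and tends to $0$ as $N\to\infty$.*

*Proof.* Fix $z$, and take $v_z$ and $s$ from (9) with $U=u$. Let $\mathsf C$ be the operator with vector-valued kernel $c(x,y)=k(x,y)(y-x)$ with respect to $\sigma$. Identifying operators with their kernels, define
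$$v_0(x)=\frac\theta n\bigl(\mathsf Cg(A)\bigr)(x,X_z),\qquad \zeta=v_z-v_0,\qquad s_1=s-p(1+L)v_0 .$$
Then $|v_0|\le Cr/\lambda$, both $v_0$ and $s_1$ vanish outside $B_{X_z}$, and $\zeta=p^{-1}Rs_1$. Put $\epsilon=\lambda^{-1/2}+r$.

*Step 1: the residual source is small.* Condition on $X_z$ and on $X_i=x\in B_{X_z}$, allowing $i=z$. With $e=u^z-\theta\,\mathrm{id}$,
$$s(x)=\theta\int c(x,y)\,d\delta(y)+\int k(x,y)\bigl(e(y)-e(x)\bigr)\,d\delta(y).$$
The second integral is at most
$$\frac C\lambda\Bigl(|e(X_z)-e(x)|+\frac1\lambda\sum_{j\sim i}|e(X_j)-e(x)|\Bigr).$$
There are $O(\lambda)$ terms in the sum. Hölder's inequality and Lemma 3, with $S=\{z,i,j\}$, bound its $L^4$ norm by $C\lambda^{-1/2}r/\lambda$.

By Lemma 4, up to errors of that same size in $L^4$,
$$s(x)=\frac\theta n\bigl(\mathsf Ch(A)\bigr)(x,X_z),\qquad pLv_0(x)=\frac\theta n\bigl((1-A)\mathsf Cg(A)\bigr)(x,X_z).$$
Since $h=(1-\xi)g$, the difference of the two operators is $(A\mathsf C-\mathsf CA)g(A)$. The commutator has kernel
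$$\int k(x,y)k(y,x')(x+x'-2y)\,d\sigma(y).$$
The domain of integration is invariant under the half-turn about the geodesic midpoint of $x$ and $x'$. The components tangent at that midpoint cancel, and the normal component of $x+x'-2y$ is $O(r^2)$. So this kernel is $O(1)$, and it contributes $O(1/n)=O(r^2/\lambda)$ to $s_1$. The term $pv_0$ is smaller still.

We conclude that $\|s_1(X_i)\|_4\le C\epsilon r/\lambda$, conditionally. Only $O(\lambda)$ nodes lie in $B_{X_z}$, so
$$\mathrm E\|s_1\|_m^4\le\frac{C\lambda}{n^2}\sum_i\mathrm E|s_1(X_i)|^4\le C(\epsilon/n)^4.\tag{13}$$

*Step 2: its total current is small.* Put $b=|\int\zeta\,dm|$. By (9),
$$b\le2|\delta(\mathbf S^2)|+Cn^{-1}\bigl(r+\operatorname{osc}_{X_z}u^z\bigr).$$
Since $h(A)1=h(1)=0$, Lemmas 3 and 4 give $\|b\|_4\le C\epsilon/n$.

*Step 3: the residual potential is small.* Apply (7) to each coordinate of $\zeta$, and use $\mathcal B(\zeta,\Gamma)=p^{-1}\int s_1\Gamma\,dm$. Subtracting $\Gamma(X_z)$ from $\Gamma$ and using (8), we get
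$$\|\bar\zeta\|_\sigma\le Cp^{-1/2}\|s_1\|_m\operatorname{osc}_{X_z}\Gamma+Cb\sqrt\Lambda.$$
Also $p\mathcal B(\zeta)\le\|\zeta\|_m\|s_1\|_m$. Lemma 1(ii) therefore gives $\|\zeta\|_m\le C\|\bar\zeta\|_\sigma+C\|s_1\|_m$. By (13), Step 2, Lemma 3 and Hölder's inequality,
$$\mathrm E\|\zeta\|_m^2\le C\Lambda\epsilon^2/n^2.$$

*Step 4: summation.* Apply Proposition 2 to $u(X_i)$, conditionally on $X_i$, and sum over $i$:
$$\mathrm EZ\le\sum_z\sum_{i\ne z}\mathrm E|v_z(X_i)|^2\le2\int\bigl|(\mathsf Cg(A))(x,x_0)\bigr|^2d\sigma(x)+C\Lambda\epsilon^2 .$$
Here $x_0$ is any point. The last term tends to zero, because $\Lambda/\lambda\to0$ and $\Lambda r^2\to0$.

Use normal coordinates at $x_0$, dilated by $1/r$. The first term involves only finitely many iterated integrals over a bounded region, so dominated convergence replaces them by their planar versions. Let $\chi$ be the uniform density on the unit disk, and put $\varphi(y)=y\chi(y)$. By Plancherel's theorem, the integral converges to
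$$\varepsilon_N=c_0\int_{\mathbb R^2}|\hat\varphi|^2\,(1-\hat\chi^2)^{2N},$$
where $c_0$ is absolute. The transform $\hat\chi$ is real, bounded by $1$ in absolute value, and nonzero almost everywhere. Hence $\varepsilon_N\to0$. ∎

**Proof of Theorem 2.** Work on a regular configuration with $Z$ below a small absolute constant. In this proof $C_0$ denotes absolute constants, independent of $N$.

We have $\|\mathrm{id}\|_m^2=1+o(1)$, $\int\mathrm{id}\,dm=o(1)$ and $\langle\mathrm{id},R\,\mathrm{id}\rangle_m=\theta'+o(1)$. Adjacent nodes satisfy $|x-y|^2\le4p$, so $\mathcal B(\mathrm{id})\le3+o(1)$. Cauchy–Schwarz gives the lower bound, and Lemma 1(iv) the upper bound, in
$$\tfrac13-o(1)\le\theta'\le\tfrac12+o(1).$$

Apart from the three used in Phase II, the eigenvalues of $R$ equal $1$ or are at most $\frac14+o(1)$. They are thus separated from $\theta'$ by an absolute constant. Project the coordinates of $\mathrm{id}$ onto the three selected eigenvectors. This gives a matrix $M$ such that the vectors $W_i=MY_i$ satisfy
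$$\sum_i|W_i-X_i|^2\le C_0Z.$$

By regularity, the empirical moments of the $X_i$ of degree at most four converge to those of $\sigma$. The same then holds for the $W_i$. In particular, $M$ is invertible, and
$$\sum_i(W_i^THW_i)^2\ge n\|H\|^2/C_0\quad\text{for all symmetric }H.$$

Write $\Sigma=M^T(I+H)M$. Comparing the minimizer $\Sigma$ with $M^TM$ gives
$$\sum_i(W_i^THW_i)^2\le4\sum_i(|W_i|^2-1)^2\le C_0Z.$$
Hence $n\|H\|^2\le C_0Z$. So $\Sigma$ is positive definite, and $\Sigma^{1/2}=O(I+H)^{1/2}M$ for an orthogonal matrix $O$. It follows that $\sum_i|\Sigma^{1/2}Y_i-OX_i|^2\le C_0Z$. Normalizing to unit length at most doubles each error.

By Lemma 5 and Markov's inequality, for every small $\varepsilon>0$,
$$\limsup_n\Pr\Bigl(\min_O\sum_i|\hat X_i-OX_i|^2>\varepsilon\Bigr)\le C_0\varepsilon_N/\varepsilon .$$
A diagonal choice of $N_n\to\infty$ completes the proof. ∎

### 3.2. Proof of Theorem 1

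Part (b) needs an estimate of hop distances. Stronger results of this kind are available for uniform samples [15]. We include a short proof for the densities needed here, using the detour argument of [16].

**Lemma 6.** *Let $r\to0$ and $\lambda\to\infty$. Place two nodes at fixed points $x,y$ with $0<d(x,y)<\pi$. Add $n-O(1)$ independent nodes, each with density at least $1/2$ with respect to $\sigma$. Then $r\cdot\operatorname{hop}(x,y)\to d(x,y)$ in probability, uniformly over these densities.*

*Proof.* The lower bound is the triangle inequality. For the upper bound, put $x$ and $y$ on the equator. In longitude–latitude coordinates, tile a fixed neighborhood of the arc between them by squares of side $\varepsilon r$, with one row along the arc.

Any $s$ specified squares are all empty with probability at most $\beta^s$, where $\beta=e^{-c\varepsilon^2\lambda}\to0$. Consider clusters of empty squares, counting corner contacts as connections. At most $C^s$ connected sets of size $s$ contain a given square. First-moment bounds show that, with probability tending to one:

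- every cluster meeting the row has at most $\log(1/r)$ squares;
- none of these clusters contains or surrounds an end square;
- their total size $W$ is $o(1/r)$.

The exterior boundary of such a cluster is connected through shared sides [17]. Detouring along these boundaries gives a self-avoiding path of nonempty squares between the ends. It has at most $8W$ squares off the segment of the row between the ends, and hence at most $8W+1$ runs along that segment.

Within a run, one hop can advance $\lfloor1/\varepsilon\rfloor-2$ squares. Thus
$$\operatorname{hop}(x,y)\le\frac{d(x,y)}{(1-3\varepsilon)r}+O(W+1).$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 1(a).** For $\mathbf x\in(\mathbf S^2)^n$, let $\Psi(\mathbf x)$ be the law of $G(1)$ given that the positions at time $0$ are $\mathbf x$. It is invariant under applying one isometry to all the positions. Since $\kappa>0$, it gives positive mass to every graph in $\mathbb G$.

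The relative entropy between the step laws from $x$ and from $x'$ is at most $C|x-x'|^2$, because $\kappa$ is Lipschitz and bounded below. Additivity of relative entropy and Pinsker's inequality give
$$d_{TV}\bigl(\Psi(\mathbf x),\Psi(\mathbf x')\bigr)\le C\min_O\Bigl(\sum_i|x_i'-Ox_i|^2\Bigr)^{1/2}.$$

Define the transition matrix by $\mathcal P(G,\cdot)=\Psi(\hat X(G))$, and start the chain from the law of $G(0)$. By stationarity and Theorem 2,
$$\epsilon_n:=\mathrm E\,d_{TV}\bigl(\Psi(X(t)),\mathcal P(G(t),\cdot)\bigr)$$
is independent of $t$ and tends to zero.

The true conditional law of $G(t+1)$ given the past graphs is $\mathrm E[\Psi(X(t))\mid G(0),\dots,G(t)]$. By convexity, its expected distance from $\mathcal P(G(t),\cdot)$ is at most $\epsilon_n$. Coupling one step at a time gives the bound $T\epsilon_n$. ∎

**Proof of Theorem 1(b).** Put $H=(G(1),\dots,G(j))$, and let $I$ be the set of nodes isolated in all $j$ of these graphs. Put $\mu=ne^{-j\lambda}$, which tends to infinity.

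*Step 1: the size of $I$.* Fix the paths of boundedly many tagged nodes. Since $\kappa$ is bounded, another node avoids their caps at times $1,\dots,j$ with probability
$$1-\sum_{t=1}^j\sigma(\text{union of the caps at time }t)+O(p^2).$$
As $np^2\to0$, we obtain $\mathrm E|I|\sim\mu$.

Call two nodes *close* if they are within $2r$ at one of these times. The probability that this happens at all times in a set $J$ is at most $(Cp)^{|J|}$. For small $r$, the caps of two nonadjacent nodes have a union of measure at least $3p/2$. The expected number of close pairs in $I$ is therefore at most
$$C\mu^2\sum_{J\ne\emptyset}(Cpe^{\lambda/2})^{|J|}=o(\mu^2),$$
because $pe^{\lambda/2}\le\lambda/\sqrt n$. The expected number of other ordered pairs is $(1+o(1))\mu^2$. Hence $|I|/\mu\to1$ in probability.

*Step 2: a sample from $I$.* Fix $M$. Choose distinct nodes $a_1,\dots,a_{2M}$ uniformly from $I$, making an arbitrary choice if $I$ is too small. The joint law of the paths and the sample is within $o(1)$ in total variation of the following experiment.

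1. Choose the labels uniformly from all nodes.
2. Give them independent stationary paths, conditioned to contain no close pair.
3. Give the other nodes independent paths, conditioned to avoid the tagged caps at times $1,\dots,j$.

To see this, take densities with respect to the original path law times counting measure on tuples. On tuples in $I$ with no close pair, the experiment has density $(1+o(1))\mu^{-2M}$, uniformly. The true density is $1/(|I|(|I|-1)\cdots(|I|-2M+1))$. By Step 1, the sample has no close pair with probability tending to one, and the ratio of the densities tends to $1$ in probability.

In the experiment, the tagged paths are asymptotically independent and stationary. Given these paths, the other nodes are independent, with density at least $1-O(p)$ at each of the times $0$ and $j+1$.

*Step 3: a test.* Since $\kappa$ is non-constant, some $\ell\ge1$ has $\kappa_\ell\ne0$. For $b=1,\dots,M$, put
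$$f_b=P_\ell\bigl(\cos\min\{\pi,\ r\operatorname{hop}_{G(0)}(a_{2b-1},a_{2b})\}\bigr).$$
Define $f_b'$ in the same way from $G(j+1)$. By Step 2 and Lemma 6, the pairs $(f_b,f_b')$ converge jointly in law to independent pairs. Their entries are bounded by $1$, have mean zero, and have covariance
$$\gamma=\kappa_\ell^{2(j+1)}/(2\ell+1)>0.$$
Let $\mathbf P$ be the true law of $(G(0),H,G(j+1))$, and put $\Theta=M^{-1}\sum_bf_bf_b'$. Then $\mathbf P(\Theta\le\gamma/2)\le C/M+o(1)$.

Let $\tilde{\mathbf P}$ have the same laws of $(G(0),H)$ and of $(H,G(j+1))$, but make the two end graphs conditionally independent given $H$. Every permutation of $I$ fixes $H$, and the nodes are exchangeable. So under $\tilde{\mathbf P}$, given $H$ and a sample from $I$, the vector $(f_b')$ is exchangeable and independent of $(f_b)$. Expanding the square gives
$$\tilde{\mathrm E}\Theta^2\le\mathrm E\Bigl(M^{-1}\sum_bf_b\Bigr)^2+\frac2M+o(1)\le\frac3M+o(1).$$
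Thus $\tilde{\mathbf P}(\Theta>\gamma/2)\le C/M+o(1)$. The sample is drawn by the same rule under both laws, and $M$ is arbitrary. Therefore
$$\omega_n:=\sum\min(\mathbf P,\tilde{\mathbf P})\longrightarrow0.$$

*Step 4: every other chain.* A chain $\mathbf Q$ of order $j$ satisfies
$$\mathbf Q(G,H,G')=\mathbf Q(G,H)\,\mathbf Q(H,G')/\mathbf Q(H).$$
Fix $B>1$, and consider the three conditions
$$\mathbf Q(G,H)\le B\,\mathbf P(G,H),\qquad \mathbf Q(H,G')\le B\,\mathbf P(H,G'),\qquad \mathbf Q(H)\ge\mathbf P(H)/B .$$
Where all three hold and $\mathbf P>0$, we have $\mathbf Q\le B^3\tilde{\mathbf P}$. Each of the first two fails on a set of $\mathbf P$-measure at most $1/B$. The third fails on a set of $\mathbf Q$-measure at most $1/B$. Hence
$$1-d_{TV}(\mathbf P,\mathbf Q)=\sum\min(\mathbf P,\mathbf Q)\le B^3\omega_n+3/B,$$
uniformly in $\mathbf Q$. Let $n\to\infty$ and then $B\to\infty$. ∎

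## 4. Conclusions

For random walkers on the sphere with a fixed step law and vanishing range, the first-order Markov model of the communication graph is asymptotically correct over bounded horizons when $\lambda\gg\log n$. When $1\ll\lambda\le\log n-\omega(1)$, it fails in total variation as badly as possible. Each isolated node then carries information from the past to the future that the present graph does not show.

The threshold has been located only up to a constant factor. For first-order chains, the range $\log n-O(1)\le\lambda=O(\log n)$ is not settled here. We conjecture that Theorem 1(a) already holds when $\lambda-\log n\to\infty$. Bounded mean degree, and steps that shrink with $n$, are also outside the scope of Theorem 1.
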